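# The Other Knob: Sharp Lower Bounds for the ActiveFT Objective in Cold-Start Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

**Cold-start active learning** (CSAL) spends $b$ labels in one round, guided only by unlabeled features. Zhu et al. (2026) placed several CSAL methods in one transport program. They identified the minimax rate $b^{-2/d}$ for Lipschitz tasks in intrinsic dimension $d$ and showed, under a decoder assumption, that one member attains it at an adaptive entropic temperature. We prove that this guarantee cannot be extended to the diversity-based member, **ActiveFT**, with a fixed repulsion weight, and we determine the loss of its exact minimizers for $d\ge2$. First, if the feature dimension satisfies $D\ge b$, then on every regular, nondegenerate, fixed-rank distribution in an open hemisphere, almost all queries collapse onto one extreme of the data. The risk is $\Theta(b^{-2/(d+1)})$ at fixed kernel width and $\Theta(b^{-2/(d+2)})$ at width at most $1/\log b$. Second, for large pools and fixed width, the worst-case rate has a phase transition at $D\approx\log b$: it is $b^{-2/(d+1-1/A)+o(1)}$ when $D\approx(\log b)^A$ with $A\ge1$. Third, no vanishing entropic temperature improves these worst-case exponents. Scaling the repulsion weight with the quantization error restores the minimax rate.

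## I. Introduction

A cold-start selector chooses all its queries before it sees a label. Existing methods look for typical points (Hacohen et al. 2022), for coverage (Yehuda et al. 2022), or for diverse prototypes. ActiveFT (Xie et al. 2023) takes the last route. It learns $b$ prototypes that are attracted to the data and repel each other, then queries the pool point nearest to each.

Zhu et al. (2026) showed that these three methods are realizations of one transport program, and that the quantization error $m_P(b)\asymp b^{-2/d}$ governs the task-agnostic minimax risk. Their own realization, $\varepsilon$-AS, sets the entropic temperature proportional to an estimate of $m_P(b)$. It attains the minimax rate under sampling and decoder-fidelity assumptions. Their comparison with ActiveFT, the strongest baseline on ImageNet, is empirical.

This leaves open how far the theory extends. Does the minimax guarantee carry over to ActiveFT? If not, can the entropic temperature restore it?

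We answer both questions negatively for exact minimizers. Repulsion acts on the whole feature sphere, of which the data occupy a small part. In high dimension, keeping $k$ prototypes near the data costs about $(k/b)^2$ in repulsion, while the fitting error is about $k^{-2/d}$. The optimum keeps only $k\asymp b^{d/(d+1)}$ of them there. This alone does not bound the risk, since the remaining prototypes are still decoded into queries that might be useful. We must also control where those queries land.

Our contributions are as follows.

1. For $D\ge b$, we prove that at every local minimizer, all prototypes with empty cells have the same projection onto the span of the cell means (Theorem 1).
2. For $D\ge b$ and pools of size at least $b^2$, we find the exact order of the risk of global minimizers on every distribution satisfying Assumption 1. Fixed repulsion costs one intrinsic dimension, or two if the kernel is narrow (Theorem 2).
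3. For large pools and fixed kernel width, we find the worst-case exponent as a function of the feature dimension (Theorem 3).
4. In the same setting, we show that no vanishing temperature improves this exponent, whereas an adaptive repulsion weight does (Theorem 4).

## II. Related Work

**Cold-Start Active Learning.** Xie et al. (2023) relate ActiveFT's attraction term to an earth mover's distance, but give no rate in $b$. To our knowledge, the best previous lower bound applicable to ActiveFT is the general $\Omega(b^{-2/d})$ bound stated by Zhu et al. (2026). Graf and Luschgy (2000) develop the underlying quantization theory.

**Entropic Transport for Selection.** Hajal et al. (2026) select by Sinkhorn divergence. They give an example in which a large temperature makes the uncorrected entropic cost prefer a central outlier. That temperature merges nearby centers is classical in deterministic annealing (Rose 1998). One step of Theorem 4 adapts this idea to an objective with repulsion.

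**Uniformity on the Sphere.** ActiveFT's repulsion is the uniformity term of contrastive learning. Wang and Isola (2020) show that the uniform measure minimizes its population limit, and Zhao et al. (2026) characterize the zonal kernel tests that control it linearly. Lemma 5 is a comparison of this kind, using maximum mean discrepancy (Gretton et al. 2012). Lemma 6 builds on the classical polynomial method for spherical designs (Delsarte et al. 1977). Theorem 1 is similar in spirit to minority collapse (Fang et al. 2021), where convexity and symmetry make the classifiers of rare classes indistinguishable.

## III. Preliminaries

**Roadmap.** We recall the risk and the ActiveFT realization, then state two assumptions.

**Problem setup.** Features lie on $\mathbb S^{D-1}$, with cost $C(z,\theta)=1-\langle z,\theta\rangle=\|z-\theta\|^2/2$. For a distribution $P$, put
$$Q_P(S)=\mathbb E_{z\sim P}\min_{s\in S}C(z,s),\qquad m_P(k)=\min_{|S|\le k}Q_P(S).$$
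We write $Q_n$ for the same average over a pool $z_1,\dots,z_n$.

Given queries $S$, the best worst-case squared error over $L$-Lipschitz tasks lies between $\frac{L^2}{2}Q_P(S)$ and $2L^2Q_P(S)$ (Zhu et al. 2026, proof of Theorem 2). We therefore call $Q_P(S)$ the *risk*. Throughout, $d\ge2$ is a fixed integer.

**The ActiveFT realization.** For prototypes $\Theta=(\theta_1,\dots,\theta_b)$ on the sphere and a kernel width $\tau>0$, let
$$\kappa(x,y)=e^{\langle x,y\rangle/\tau},\qquad L_k=\sum_{l\ne k}\kappa(\theta_k,\theta_l),\qquad U(\Theta)=\frac\tau b\sum_{k=1}^b\log\frac{L_k}{b-1}.$$
Up to a positive affine transformation, the ActiveFT objective is $Q_n(\Theta)+\lambda U(\Theta)$. The published choices are $\lambda=1$ and $\tau=0.07$. The decoder lets each prototype in turn take its nearest unselected pool point.

**The entropic knob.** The transport program allows a temperature $\varepsilon>0$ on ActiveFT's semi-relaxed plan. Minimizing out the plan gives the population objective
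$$J_\varepsilon(\Theta)=\mathbb E_P\,\varphi(z)+\lambda U(\Theta),\qquad \varphi(z)=-\varepsilon\log\frac{Z(z)}b,\qquad Z(z)=\sum_ke^{-C(z,\theta_k)/\varepsilon}.$$
At $\varepsilon=0$ we set $\varphi(z)=\min_kC(z,\theta_k)$. In all cases,
$$Q_P(\Theta)\le\mathbb E_P\,\varphi\le Q_P(\Theta)+\varepsilon\log b.\tag{1}$$

A *large-pool output* $S$ takes a global minimizer of $J_\varepsilon$ and replaces each prototype by a nearest point of $\operatorname{supp}P$. For fixed $P,b,D,\varepsilon$, almost surely every cluster point of the finite-pool outputs as $n\to\infty$ has this form. Indeed, the objectives converge uniformly, and every ball centered in the support eventually contains $b$ pool points.

A prototype is no farther from its query than from any other support point. The triangle inequality therefore gives
$$Q_P(S)\le4Q_P(\Theta).\tag{2}$$

> **Assumption 1 (Regular fixed-rank features).** The distribution $P$ is fixed. Its support $X$ spans a fixed finite-dimensional space $V$, viewed as a subspace of $\mathbb R^D$. Moreover:
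>
> (i) $P(B(x,r))\asymp r^d$ for $x\in X$ and $0<r\le1$;
>
> (ii) $X$ lies in no affine hyperplane of $V$;
>
> (iii) some unit vector $e\in V$ has $\langle z,e\rangle>0$ on $X$.

For example, this holds for any density bounded above and below on a cap of $\mathbb S^d$ smaller than a hemisphere.

> **Assumption 2 (Quantization law).** For all $k\ge1$, $\;c_1k^{-2/d}\le m_P(k)\le c_2k^{-2/d}$.

This is the scaling assumption of Zhu et al. We fix $c_1$ small enough and $c_2$ large enough in terms of $d$, and write $\mathcal P_D$ for the resulting class of distributions on $\mathbb S^{D-1}$.

## IV. Query Collapse in Wide Feature Spaces

**Roadmap.** We first describe the prototypes that serve no data, then deduce the exact order of the risk. All proofs are in the appendices.

**Idle prototypes.** Assign each pool point to a nearest prototype. Let $v_k$ be the sum of the points assigned to $\theta_k$, divided by $n$. Call $\theta_k$ *idle* if it receives no point and *active* otherwise.

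> **Theorem 1 (Common projection).** Let $3\le b\le D$ and $\lambda,\tau>0$. For any pool and any local minimizer of $Q_n+\lambda U$, all idle prototypes have the same orthogonal projection onto $\operatorname{span}(v_1,\dots,v_b)$.

When the $v_k$ span the data, the idle prototypes differ only in directions that the decoder cannot see. They all rank the pool in the same order.

> **Theorem 2 (Exact price of repulsion).** Let $P$ satisfy Assumption 1, let $D\ge b$, and draw a pool of $n\ge b^2$ independent points. Put
> $$\rho=\begin{cases}b^{-2/d}+(\lambda/b^2)^{1/(d+1)}&\text{if }\tau\text{ is fixed},\\[2pt] b^{-2/d}+(\lambda/b)^{2/(d+2)}&\text{if }0<\tau\le1/\log b.\end{cases}$$
> For all large $b$, with probability at least $1-be^{-b/4}$, the following holds for every $\lambda\in(0,1]$ and every global minimizer of $Q_n+\lambda U$. The decoded set satisfies
> $$Q_P(S)\asymp\rho.$$
> Moreover, for some unit $u\in V$, all but $O(\rho^{-d/2})$ queries maximize $\langle\cdot,u\rangle$ over $X$ to within $O(b^{-1/d})$. The constants depend only on $P$ and, in the first case, on $\tau$.

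At $\lambda=1$, the two rates are $b^{-2/(d+1)}$ and $b^{-2/(d+2)}$. In both regimes, the minimax rate holds **if and only if** $\lambda=O(m_P(b))$.

For comparison, $b$ random queries miss $B(z,r)$ with probability at most $e^{-cbr^d}$, so their expected risk is $O(b^{-2/d})$. Under Assumption 1 with $D\ge b$, exact ActiveFT with fixed $\lambda$ is thus polynomially worse than random selection.

## V. Feature Dimension and the Two Knobs

**Roadmap.** We now drop the restrictions of fixed rank and $D\ge b$. We find the worst-case rate under Assumption 2, then compare the effects of $\varepsilon$ and $\lambda$.

> **Theorem 3 (Phase transition).** Fix $\lambda,\tau,c_0>0$ and let $D=D_b\ge d+2$. Define $\rho_b$ by the table below. For every $P\in\mathcal P_D$ and $0\le\varepsilon\le c_0b^{-2/d}$, every large-pool output has risk at most $\rho_b$. For each large $b$, there is $P_b\in\mathcal P_D$ on which every large-pool output, at every such $\varepsilon$, has risk at least $\rho_b$. Both bounds hold up to the factor in the last column.

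| Case | Feature dimension | $\rho_b$ | Factor |
|---|---|---|---|
| (a) | $D$ fixed | $b^{-2/d}\left(\frac{\log b}{\log\log b}\right)^{2(D-1)/d}$ | constant |
| (b) | $\frac{\log D}{\log\log b}\to A\in[0,1]$ | $b^{-2/d}$ | $b^{o(1)}$ |
| (c) | $\frac{\log D}{\log\log b}\to A\in(1,\infty]$ | $b^{-2/(d+1-1/A)}$ | $b^{o(1)}$ |
| (d) | $D\ge b^\gamma$ for fixed $\gamma>0$ | $b^{-2/(d+1)}$ | constant |

The temperature range includes the population form $\varepsilon=c\,m_P(b)$ of the rule of Zhu et al.

**Origin of the transition.** Prototypes away from the data can cancel the low-order moments of those near it. Since $\kappa$ is analytic, the remaining moments cost very little. Cancellation up to degree $2t$ can hide a concentrated fraction of about $1/N_t$ of the prototypes, where $N_t$ is the dimension of the spherical polynomials of degree at most $t$. The relevant degree is $t\asymp\log b/\log\log b$. At this degree, $N_t$ becomes a power of $b$ when $A>1$.

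> **Theorem 4 (Which knob matters).**
>
> (i) In the setting of Theorem 3, let $\varepsilon_b\to0$ arbitrarily slowly. One can choose $P_b$ so that, for large $b$, the lower bound of Theorem 3 divided by $\log b$ holds simultaneously for all $\varepsilon\in[0,\varepsilon_b]$.
>
> (ii) For any $P,D,\tau$ and $b\ge2$, if $\varepsilon=0$ and $0\le\lambda\le c\,m_P(b)$, then every large-pool output satisfies $Q_P(S)\le4(1+2c)\,m_P(b)$.

Part (i) covers an oracle that picks a vanishing temperature after seeing $P_b$. Part (ii) is elementary, and Theorem 2 shows that its scale for $\lambda$ cannot be enlarged by an unbounded factor.

## VI. Discussion

The results support the view of Zhu et al. that regularization should follow the resolution $m_P(b)$. They also show that the parameter to adapt depends on the realization. For ActiveFT it is the repulsion weight.

Our rates concern global minimizers and Lipschitz risk. They do not predict the classification accuracy of a finite gradient run started from pool points. At fixed $\tau$, our constants depend exponentially on $1/\tau$. The hard distributions of Theorems 3 and 4 depend on $b$ and use rare background points, so they may require very large pools. Theorem 2 has neither restriction. We do not treat temperatures bounded away from zero, or a balanced version of ActiveFT.

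## VII. Conclusion

Membership in the unified transport program does not confer its minimax rate. At fixed weight and kernel width, exact minimizers of ActiveFT lose up to one intrinsic dimension in the worst case, and the loss in the exponent begins at $D\approx\log b$. Vanishing entropic regularization does not remove it. A repulsion weight of order $m_P(b)$ does.

## Appendix A. Notation and Two Lemmas

The letters $c$ and $K$ denote positive constants that may change between occurrences. In this appendix they depend only on $\tau$, and $D\ge3$. Radii of caps are angular.

Let $\sigma$ be the uniform measure on the sphere and $\nu_\Theta=\frac1b\sum_k\delta_{\theta_k}$. The map $\Phi(x)=\bigoplus_{j\ge0}x^{\otimes j}/\sqrt{\tau^jj!}$ satisfies $\langle\Phi(x),\Phi(y)\rangle=\kappa(x,y)$. Define
$$\Delta(\nu)=\Big\|\int\Phi\,d(\nu-\sigma)\Big\|,\qquad\bar\kappa=\int\kappa(x,y)\,d\sigma(y),\qquad E(\Theta)=U(\Theta)-\tau\log\bar\kappa.$$
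The number $\bar\kappa\in[1,e^{1/\tau}]$ does not depend on $x$. Hence every probability measure $\nu$ satisfies
$$\iint\kappa\,d\nu\,d\nu=\bar\kappa+\Delta(\nu)^2\le e^{1/\tau}.\tag{3}$$

### A.1 Repulsion as a discrepancy

> **Lemma 5.** (i) For every $\Theta$, there is a probability measure $\nu'\ge e^{-1/\tau}\nu_\Theta$ with $E(\Theta)\ge c\Delta(\nu')^2-K/b$.
>
> (ii) If a probability measure $\nu$ dominates $\frac1b\sum_{i\le k}\delta_{y_i}$, then $y_1,\dots,y_k$ extend to a configuration $\Theta$ with $E(\Theta)\le K(\Delta(\nu)^2+1/b)$. In particular, any $k\le b$ points extend with $E(\Theta)\le K(k^2/b^2+1/b)$.

*Proof.* Let $w(x)=\int\kappa(x,y)\,d\nu_\Theta(y)$. The numbers $w(\theta_k)$ and $L_k/(b-1)$ lie in $[e^{-1/\tau},e^{1/\tau}]$ and differ by $O(1/b)$. Thus
$$U=\tau\int\log w\,d\nu_\Theta+O(1/b).$$

For (i), put $I=\int w^{-1/2}d\nu_\Theta$ and $\nu'=w^{-1/2}\nu_\Theta/I$, so that $\nu'\ge e^{-1/\tau}\nu_\Theta$. By the AM–GM inequality,
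$$I^2\iint\kappa\,d\nu'd\nu'\le\iint\frac{\kappa(x,y)}2\Big(\frac1{w(x)}+\frac1{w(y)}\Big)d\nu_\Theta\,d\nu_\Theta=1.$$
Jensen's inequality and (3) now give
$$\int\log w\,d\nu_\Theta\ge-2\log I\ge\log(\bar\kappa+\Delta(\nu')^2)\ge\log\bar\kappa+c\Delta(\nu')^2.$$

For (ii), Jensen's inequality gives $\int\log w\,d\nu_\Theta\le\log\bar\kappa+\Delta(\nu_\Theta)^2$. Draw the other $b-k$ points independently from the normalized remainder of $\nu$. Then $\mathbb E\Delta(\nu_\Theta)^2\le\Delta(\nu)^2+e^{1/\tau}/b$, so some draw works. For the last claim, take the remainder proportional to $\sigma$. ∎

### A.2 The price of concentration

The spherical polynomials of degree at most $t\ge1$ have dimension $N_t=\binom{D+t-1}t+\binom{D+t-2}{t-1}$. In particular,
$$\max\{t+1,(D/t)^t\}\le N_t\le2\binom{D+t-1}t\le2\big(e(D+t)/t\big)^t.\tag{4}$$
Their reproducing kernel in $L^2(\sigma)$ is $N_t\,g(\langle x,y\rangle)$, where $g$ has degree $t$ and $g(1)=1$. The reproducing property gives
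$$|g|\le1\text{ on }[-1,1],\qquad\int g(\langle x,y\rangle)^2d\sigma(x)=\frac1{N_t},\qquad p(y)^2\le N_t\int p^2d\sigma\tag{5}$$
for every unit $y$ and every polynomial $p$ of degree at most $t$.

We use two classical facts.

- **Gauss–Radau quadrature** (Gautschi 2004). A positive weight on $[-1,1]$ has a positive quadrature rule with $t+1$ nodes in $[-1,1]$, one equal to $1$, that is exact up to degree $2t$.
- **Bernstein's inequalities** (Borwein and Erdélyi 1995). If $f$ has degree at most $m$ and $|f|\le1$ on $[-1,1]$, then $f(\cos\beta)$ is $m$-Lipschitz in $\beta$, and $|f(\zeta)|\le(1+\sqrt2)^m$ for complex $|\zeta|\le1$.

> **Lemma 6.** Let $t\ge1$.
>
> (i) For every probability measure $\alpha$, there is a probability measure $\nu\ge\alpha/N_t$ with $\Delta(\nu)\le(K/t)^t/N_t$.
>
> (ii) Every probability measure $\nu$ gives mass at most $4/N_t+(Kt)^t\Delta(\nu)$ to every cap of radius $1/(2t)$.

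*Proof of (i).* Since $\Delta$ is convex, it suffices to treat $\alpha=\delta_y$ and then average over $y$.

Let $\sigma_1$ be the law of $\langle x,y\rangle$ under $\sigma$, and let $q$ be its Gauss–Radau rule. Let $\ell$ be the polynomial of degree $t$ that equals $1$ at $1$ and vanishes at the other nodes. Then $q(\{1\})=\int\ell^2d\sigma_1\ge1/N_t$ by (5).

Let $\nu$ be the law of $sy+\sqrt{1-s^2}\,u$, where $s\sim q$ and $u$ is an independent uniform unit vector in $y^\perp$. Then $\nu\ge\delta_y/N_t$. Taking $s\sim\sigma_1$ instead gives $\sigma$.

For a unit vector $\xi$ in the feature space of $\Phi$, set
$$\psi(s)=\mathbb E_u\big\langle\Phi(sy+\sqrt{1-s^2}\,u),\xi\big\rangle.$$
Odd powers of the square root average to zero, so each tensor degree contributes a polynomial in $s$. The series converges locally uniformly on $\mathbb C$. By Cauchy–Schwarz,
$$|\psi(s)|\le\exp\frac{|s|^2+|1-s^2|}{2\tau}.$$
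Cauchy's estimate on $|s|=\sqrt j$ bounds the $j$th Taylor coefficient of $\psi$ by $K^jj^{-j/2}$.

The measures $q$ and $\sigma_1$ have equal moments up to degree $2t$. Every higher moment of either is bounded in absolute value by their common moment of degree $2t$, which is
$$\mu_t=\prod_{i=0}^{t-1}\frac{2i+1}{D+2i}\le2^t\binom{D+t-1}t^{-1}\le\frac{2^{t+1}}{N_t}.$$
Therefore
$$\Big|\int\psi\,d(q-\sigma_1)\Big|\le2\mu_t\sum_{j>2t}K^jj^{-j/2}\le\frac{(K/t)^t}{N_t}.$$
The supremum of the left side over $\xi$ is $\Delta(\nu)$.

*Proof of (ii).* Let $y$ be the center of the cap and write $f=g^2=\sum_{j\le2t}f_js^j$. The first Bernstein inequality gives $f(\langle x,y\rangle)\ge1/4$ on the cap. The second, with Parseval's identity, gives $\sum_jf_j^2\le(1+\sqrt2)^{4t}$.

Now $f(\langle x,y\rangle)=\langle\Phi(x),\xi\rangle$ for $\xi=\bigoplus_jf_j\sqrt{\tau^jj!}\,y^{\otimes j}$, and $\|\xi\|\le(Kt)^t$. By (5),
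$$\int f(\langle x,y\rangle)\,d\nu(x)\le1/N_t+(Kt)^t\Delta(\nu).$$
Since $f\ge0$, the claim follows. ∎

Write $E_+=\max(E,0)$. Lemmas 5(i) and 6(ii) show that every cap of radius $1/(2t)$ contains at most
$$Kb\Big(\frac1{N_t}+(Kt)^t\sqrt{E(\Theta)_++1/b}\Big)\tag{6}$$
prototypes.

## Appendix B. Proofs of the Theorems

### B.1 Proof of Theorem 1

Let $\theta_i,\theta_j$ be idle with $i\ne j$. Write $\theta_i=y+h$ and $\theta_j=y-h$, so that $h\perp y$.

**Step 1: $h$ is orthogonal to all other prototypes.** The space $W$ spanned by $y$ and the $\theta_k$ with $k\ne i,j$ has dimension at most $b-1<D$. Write $h=h_1+a\omega$, with $h_1\in W$, $a\ge0$ and $\omega\perp W$ a unit vector. Then $h_1\perp y$. For $s\in[0,1]$, replace the pair by $y\pm h(s)$, where
$$h(s)=sh_1+\sqrt{\|h\|^2-s^2\|h_1\|^2}\;\omega.$$
This is a continuous path of unit vectors that equals the original pair at $s=1$. Their mutual inner product is constant. Their inner products with any other $\theta_k$ are $\langle y,\theta_k\rangle\pm s\langle h,\theta_k\rangle$.

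For $k\ne i,j$, the pair contributes $2e^{\langle y,\theta_k\rangle/\tau}\cosh(s\langle h,\theta_k\rangle/\tau)$ to $L_k$. The sum $\log L_i+\log L_j$ extends to an even convex function of $s$, so it is nondecreasing on $[0,1]$.

If some $\langle h,\theta_k\rangle\ne0$, then $U$ is therefore strictly smaller at every $s<1$. Also $Q_n$ does not increase, since no active prototype moves. This contradicts local minimality.

**Step 2: stationarity.** The smooth function $1-\sum_k\langle v_k,\theta'_k\rangle+\lambda U(\Theta')$ dominates the objective and equals it at $\Theta$. So $\Theta$ is also a local minimizer of this function, and for some multipliers $\gamma_k$,
$$v_k=\gamma_k\theta_k+\frac\lambda b\sum_{l\ne k}\kappa(\theta_k,\theta_l)\Big(\frac1{L_k}+\frac1{L_l}\Big)\theta_l.\tag{7}$$
Let $k\ne i,j$. By Step 1, $L_i=L_j$ and $\kappa(\theta_k,\theta_i)=\kappa(\theta_k,\theta_j)$. Thus $\theta_i$ and $\theta_j$ have equal coefficients in (7), and $v_k\in W$. Since $h\perp W$ and $v_i=v_j=0$, the vector $h$ is orthogonal to every $v_k$. ∎

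### B.2 Proof of Theorem 2

Uniformly in $\lambda\le1$, we have $1/b\le\rho=o(1)$ and $\rho^{-d/2}\ge c\sqrt b$.

**Step 1: the sampling event.** Let $h=Kb^{-1/d}$, and partition $X$ into the Voronoi blocks of a maximal $h$-separated subset. Each block has diameter at most $2h$. If $K$ is large, each has mass at least $2/b$.

By Chernoff's inequality and a union bound, with probability at least $1-be^{-b/4}$ every block contains at least half its expected number of pool points. In particular, each contains at least $b$. We work on this event.

Comparing each $z\in X$ with the pool points in its block gives $Q_P(\Theta)\le4Q_n(\Theta)+4h^2$. Every block has an unselected point at each turn of the decoder, so $\operatorname{dist}(z,S)\le2\operatorname{dist}(z,\Theta)+2h$. Hence
$$Q_P(\Theta)+Q_P(S)\le K\big(Q_n(\Theta)+b^{-2/d}\big).\tag{8}$$

**Step 2: the upper bound.** Choose $k=\lfloor\rho^{-d/2}\rfloor\le b$ points that cover $X$ within distance $K\sqrt\rho$.

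For fixed $\tau$, extend them by Lemma 5(ii). Since $\lambda k^2/b^2\le\rho$, a global minimizer satisfies $Q_n+\lambda E\le K\rho$. Lemma 5(i) gives $E\ge-K/b$.

For $\tau\le1/\log b$, add $b-k$ orthonormal vectors orthogonal to the chosen points. This is possible because $D\ge b$, and it gives $U\le k/b$. Since $\lambda k/b\le\rho$, a global minimizer satisfies $Q_n+\lambda U\le K\rho$. Jensen's inequality gives
$$U\ge\frac{\|\sum_l\theta_l\|^2-b}{b(b-1)}\ge-\frac2b.$$

In both cases $Q_n(\Theta)\le K\rho$, and (8) proves the upper bound.

If some $x\in X$ is at distance $2r$ from $\Theta$, then $Q_P(\Theta)\ge cr^{d+2}$. Thus $\sup_{x\in X}\operatorname{dist}(x,\Theta)=o(1)$, and every active prototype is within $o(1)$ of $X$.

**Step 3: at most $K\rho^{-d/2}$ prototypes are active.** If $\lambda\le b^{-2/d}$, then $\rho^{-d/2}\asymp b$ and the claim is trivial. Otherwise the second term of $\rho$ is at least $\rho/2$. The active prototypes lie in a bounded number of caps of radius $1/5$, so it suffices to count the prototypes in one such cap.

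For fixed $\tau$, we have $b^2E\le Kb^2\rho/\lambda\le K\rho^{-d}$. The claim follows from (6) with $t=1$, since $N_1=D+1>b$.

For $\tau\le1/\log b$, we have $bU\le Kb\rho/\lambda\le K\rho^{-d/2}$. Take any $j$ prototypes in the cap, with $b^{1/3}\le j\le b/2$. Their pairwise inner products exceed $0.9$, so each contributes at least
$$0.9-\tau\log(2b/j)\ge0.9-2/3-o(1)$$
to $bU$. For the other $m=b-j$ prototypes, keep only their mutual interactions and apply Jensen's inequality. Together they contribute at least
$$-\frac m{m-1}-\tau m\log\frac{b-1}{m-1}\ge-2-2\tau j.$$
Thus $bU\ge j/5-2$ for large $b$, which gives $j\le K\rho^{-d/2}$. If the cap holds at least $b^{1/3}$ prototypes, we can take $j$ to be at least a third of them. Otherwise the claim is immediate.

**Step 4: the idle prototypes share a nonzero projection onto $V$.** By Assumption 1(ii) and compactness, there is $a>0$ such that $X$ has width at least $4a$ in every direction of $V$.

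Suppose that a unit $u\in V$ is orthogonal to all $v_k$. Then $\langle z_i,u\rangle$ has mean zero in each prototype's cell. Since the mean minimizes squared error,
$$\frac1n\sum_i\langle z_i,u\rangle^2\le2Q_n(\Theta)=o(1).$$
However, some $x\in X$ has $|\langle x,u\rangle|\ge2a$, and by Step 1 the ball $B(x,a)$ contains a fixed fraction of the pool. This is a contradiction, so the $v_k$ span $V$.

By Theorem 1, all idle prototypes have the same projection $w$ onto $V$. Suppose $w=0$, and take the inner product of (7), for an idle $k$, with the vector $e$ of Assumption 1(iii). The left side and all idle terms vanish. Every active term is positive, because active prototypes are within $o(1)$ of the compact set $X$. Hence $w\ne0$.

**Step 5: the lower bound.** Put $u=w/\|w\|$, or take any unit $u\in V$ if no prototype is idle. Let $x_+$ maximize and $x_-$ minimize $\langle\cdot,u\rangle$ on $X$.

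An idle prototype selects the available pool point with the largest $\langle\cdot,u\rangle$. The block of $x_+$ always has an available point, so this value is at least $\langle x_+,u\rangle-2h$. With Step 3, this proves the last assertion of the theorem.

The idle queries are therefore at distance at least $2a$ from $B(x_-,a)$. By Step 3 and Assumption 1(i), balls of radius $c\sqrt\rho$ around the active queries cover at most half the mass of $B(x_-,a)$ if $c$ is small. The uncovered half gives $Q_P(S)\ge c\rho$. ∎

### B.3 Proof of Theorem 3

Constants in Steps 1–3 are uniform in $D$ and in $P\in\mathcal P_D$.

**Step 1: competitors.** Put $B_0=b^{-2/(d+1)}$. For $t\ge1$ with $N_t\le b$, put
$$B_t=(N_t/b)^{2/d}+(K/t)^{2t}N_t^{-2}.$$
All these numbers are at least $1/b$.

Take an optimal $k$-point quantizer of $P$. For $t=0$, use $k=\lfloor b^{d/(d+1)}\rfloor$ and extend it by the last claim of Lemma 5(ii). For $t\ge1$, use $k=\lfloor b/N_t\rfloor$, apply Lemma 6(i) to the uniform measure on its points, and then apply Lemma 5(ii). Comparing with these configurations, and using (1) and $E\ge-K/b$, shows that every minimizer satisfies
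$$Q_P(\Theta)+E(\Theta)_+\le K(B_t+\varepsilon\log b).$$

In Step 4 we choose degrees $t_0\ge0$ and $1\le t_1=O(\log b)$. Set
$$B=B_{t_0}+(1+c_0)\,b^{-2/d}\log b,$$
which will tend to zero. Assume $\varepsilon\le B/\log b$, a range that contains $[0,c_0b^{-2/d}]$. By (2), the risk is at most $KB$. By (6), every cap of radius $1/(2t_1)$ holds at most $N/2$ prototypes, where
$$N=\Big\lceil Kb\Big(\frac1{N_{t_1}}+(Kt_1)^{t_1}\sqrt B\Big)\Big\rceil\ge\sqrt b.$$
The number $N$ does not depend on $P$.

**Step 2: the hard distribution.** Fix a unit vector $e$, and put $r^2=B/(24\log b)$ and $\eta=r^2/b$. We use four components.

- $G$ is uniform on $N$ points at mutual distance at least $N^{-1/d}$. They lie on a great $(d+1)$-sphere, within distance $R=KN^{-1/(d(d+1))}$ of $e$. A volume count shows that such points exist, with $K$ depending only on $d$.
- $Y$ is uniform on the cap of radius $1/10$ around $e$ in a great $d$-sphere.
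- The points $x_+,x_-$ are at distance $r$ from each other and within $r$ of $-e$.
- $H=\sum_{i\ge1}2^{-i}\delta_{y_i}$, where $(y_i)$ is dense in $\mathbb S^{D-1}$.

Let
$$P_b=\frac{1-\eta}4\big(G+Y+\delta_{x_+}+\delta_{x_-}\big)+\eta H.$$

For $j\le N$, some $j$ points cover $\operatorname{supp}G$ within distance $KRj^{-1/(d+1)}\le Kj^{-1/d}$. For $j\ge N$, we have $m_G(j)=0$. Also $m_Y(j)\asymp j^{-2/d}$ and $m_H(j)\le2^{1-j}$. Dividing the points among the components gives the upper bound in Assumption 2, and $P_b\ge Y/8$ gives the lower bound. These constants depend only on $d$, so $P_b\in\mathcal P_D$.

**Step 3: the lower bound.** Since $P_b$ has full support, each prototype is its own query.

The open balls of radius $N^{-1/d}/2$ around the atoms of $G$ are disjoint. Because $N\ge\sqrt b$ and $t_1=O(\log b)$, for large $b$ they all lie in the cap of radius $1/(2t_1)$ around $e$. By Step 1, at least half of them contain no prototype. Hence
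$$Q_{P_b}(S)\ge cN^{-2/d}\qquad\text{whenever }\varepsilon\le B/\log b.\tag{9}$$

**Step 4: the degrees.** We compare the upper bound $KB$ with (9). Let $T=\log b/\log\log b$. For fixed $s>0$ and $t=\lceil sT\rceil$, we have $t^t=b^{s+o(1)}$ and $K^t=b^{o(1)}$.

*Case (a).* Here $N_t\asymp t^{D-1}$. Take $t_0=\lceil T\rceil$. Since $2(D-1)/d>2$, this gives $B\asymp(T^{D-1}/b)^{2/d}$. Take $t_1=\lceil T/(2d)\rceil$. Then $(Kt_1)^{t_1}\sqrt B=b^{-1/(2d)+o(1)}$, so $N\asymp b/T^{D-1}$ and $N^{-2/d}\asymp B$.

*Case (b).* Take $t_0=t_1=\lceil T\rceil$. By (4), $N_{t_0}=b^{o(1)}$, so $B=b^{-2/d+o(1)}$. The lower bound follows from $Q_P(S)\ge m_P(b)$.

*Case (c) with $A<\infty$.* Let $s=1/((d+1)A-1)$, so that $1-s(A-1)=dsA$. Take $t_0=t_1=\lceil sT\rceil$. By (4), $N_{t_0}=b^{s(A-1)+o(1)}$. Therefore
$$B=b^{-2sA+o(1)},\qquad N=b^{1-s(A-1)+o(1)}=b^{dsA+o(1)}.$$
Both bounds have exponent $2sA=2/(d+1-1/A)$.

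*Case (c) with $A=\infty$, and case (d).* Take $t_0=0$, so that $B\asymp b^{-2/(d+1)}$. Take $t_1=\lceil2\log b/\log D\rceil$. For large $b$ we have $t_1\le\sqrt D$, so (4) gives $N_{t_1}\ge D^{t_1/2}\ge b$. Thus
$$N\le K(Kt_1)^{t_1}b^{d/(d+1)}.$$
The factor $(Kt_1)^{t_1}$ is $b^{o(1)}$ when $A=\infty$ and is bounded in case (d). ∎

### B.4 Proof of Theorem 4

For (ii), note that $|U|\le1$. Comparison with an optimal quantizer gives $Q_P(\Theta)\le m_P(b)+2\lambda$. Now apply (2).

For (i), use the same $P_b$. The range $\varepsilon\le B/\log b=24r^2$ was covered in B.3, so let $24r^2\le\varepsilon\le\varepsilon_b$. We show that one of $x_\pm$ has no prototype within distance $r/4$. The risk is then at least $cr^2\asymp B/\log b$. This suffices, because B.3 bounds $B$ below by $\rho_b$ up to the stated factor.

All estimates below are uniform in this range of $\varepsilon$.

**Step 1: two bounds on $Z$.** Fix $k$. Put $\lfloor b/k^2\rfloor$ prototypes at each point of an optimal $k$-quantizer, and extend by Lemma 5(ii). Comparison with this configuration gives, for large $b$,
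$$\mathbb E_{P_b}\varphi+\lambda E(\Theta)\le c_2k^{-2/d}+\varepsilon\log(2k^2)+K/k^2+K/b.$$
Since $k$ is arbitrary, $\mathbb E_{P_b}\varphi=o(1)$ and $E(\Theta)_+=o(1)$.

For each fixed $t$, (6) now gives $Z(x_\pm)/b\le K/N_t+o(1)+e^{-c/(t^2\varepsilon)}$. Since $N_t\ge t+1$, we obtain
$$Z(x_\pm)=o(b).\tag{10}$$

Let $\mathcal C$ be the cap of radius $1/10$ around $e$. It contains the supports of $G$ and $Y$ and has mass at least $1/4$. The function $\varphi$ is nonnegative and $1$-Lipschitz, so $\varphi\le1/5+4\,\mathbb E_{P_b}\varphi\le1$ on $\mathcal C$. Equivalently,
$$Z(z)\ge be^{-1/\varepsilon}\qquad(z\in\mathcal C).\tag{11}$$

**Step 2: the gain from merging.** Suppose that $\theta_1$ and $\theta_2$ are within $r/4$ of $x_+$ and $x_-$, respectively. Write them as $(\cos\beta)y\pm(\sin\beta)u$, with $y,u$ orthonormal and $r/4\le\beta\le r$. Move both to $y$ along the path $(\cos s)y\pm(\sin s)u$, and let $Z'$ denote the resulting value of $Z$.

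At parameter $s$, the pair contributes to $Z(z)$ the amount
$$p_z(s)=2e^{-C(z,y)/\varepsilon}\exp\Big(-\frac{(1-\cos s)\langle z,y\rangle}\varepsilon\Big)\cosh\frac{\sin s\,\langle z,u\rangle}\varepsilon.$$

For $z=x_\pm$ we have $\|z-y\|\le2r$. Hence $\langle z,y\rangle\ge1/2$, $|\langle z,u\rangle|\le2r$ and $p_z(0)\ge1$. Using $\cosh x\le e^{x^2/2}$ and $\varepsilon\ge24r^2$,
$$\frac{p_z(\beta)}{p_z(0)}\le\exp\Big(-\frac{\beta^2}{6\varepsilon}+\frac{2\beta^2r^2}{\varepsilon^2}\Big)\le\exp\Big(-\frac{\beta^2}{12\varepsilon}\Big).$$
Since $\beta^2\le\varepsilon$, this gives $c\beta^2/\varepsilon\le Z'(z)-Z(z)\le2$. So $\varphi(z)$ decreases by at least
$$\varepsilon\,\frac{Z'(z)-Z(z)}{Z'(z)}\ge\frac{c\beta^2}{Z(z)+2}.$$
Each of $x_\pm$ has mass at least $1/8$. By (10), the ratio of the total gain to $\beta^2/b$ tends to infinity.

**Step 3: all other changes are $O(\beta^2/b)$.**

- For $z\in\mathcal C$, the cost to each point of the path is at least $3/2$. The function $p_z$ is even, and $|p_z''|\le K\varepsilon^{-2}e^{-3/(2\varepsilon)}$ on $[-\beta,\beta]$. By (11), the relative change in $Z(z)$ is at most $K\beta^2\varepsilon^{-2}e^{-1/(2\varepsilon)}/b\le K\beta^2/b$. The same bound follows for the change in $\varphi(z)$.
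- Since $0\le\varphi\le2$, the component $\eta H$ changes the objective by at most $2\eta\le32\beta^2/b$.
- Along the path, $U$ is even in $s$. The second derivative of $\log L_k$ is $O(1)$ for $k\le2$ and $O(1/b)$ for $k>2$. So $U$ changes by $O(\beta^2/b)$.

For large $b$, merging therefore strictly decreases $J_\varepsilon$, contradicting minimality. ∎
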